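\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ep}{\varepsilon}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\tO}{\widetilde O}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Small Noise and Nonconvex Constraints Within TEKI]
{Small Noise and Nonconvex Constraints Within\\ Tikhonov Ensemble Kalman Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tikhonov ensemble Kalman inversion is a derivative-free method for regularized least squares problems. On linear problems its rate of convergence does not deteriorate as the noise level $\ep$ tends to zero. We prove that this fails for generic nonlinear underdetermined problems. Once the ensemble has collapsed to the noise level and fits the data, the continuous-time flow needs time at least $\exp(c\ep^{-\alpha})$ to move a fixed distance. Under a curvature condition the sharp exponent is $\alpha=2/3$, and for curves and strictly convex hypersurfaces we find the limiting dynamics. We then study nonconvex equality constraints, imposed as artificial observations with slowly decreasing variance $\ep(t)^2$. For curved, uniformly regular constraints, all initial ensembles approach the Karush--Kuhn--Tucker set if and only if $\int^\infty\ep^{2/3}dt/t=\infty$. Finally we show that shifting the artificial data, at fixed variance, imposes the constraints exactly from every initial ensemble, with an algebraic rate when the limit is nondegenerate.
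\end{abstract}

\maketitle

\section{Introduction}

Many problems of model calibration ask for a parameter $u$ given data
\[
y=G(u)+\eta,
\]
where $G$ is a nonlinear forward map and $\eta$ is noise. The data seldom determine $u$, and a regularizer is used to choose among the parameters that fit them. When derivatives of $G$ are unavailable a popular solver is ensemble Kalman inversion (EKI) \cite{ILS13,SS17}, which moves $J$ candidate solutions using only their empirical covariances.

Chada, Stuart and Tong \cite{CST20} built a Tikhonov penalty into EKI by treating the prior as one more observation. The resulting method is called TEKI. They proved that its continuous time limit, the TEKI flow, collapses the ensemble for nonlinear $G$. For linear $G$ they proved that it minimizes the regularized loss at rate $1/t$, and their estimate is uniform in the noise level. They closed by proposing to impose a nonconvex constraint $W(u)=0$ through a further observation of small variance.

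Later work supports the expectation that nonlinear problems behave like linear ones after collapse. Weissmann \cite{W22} obtained algebraic rates when the regularized loss is strongly convex. Chada and Tong \cite{CT22} showed that a variant with covariance inflation reaches approximate critical points. Both results concern a fixed noise level. Convex constraints are treated in \cite{ABLSS19,HW23}, and nonlinear equality constraints in \cite{CTV21,HV20}. Guth, Schillings and Weissmann \cite[Algorithm 2]{GSW20} decrease the variance of the constraint during the run, and leave the convergence of that method open.

The purpose of this paper is to determine what happens when the variance $\ep^2$ of a nonlinear observation is small. To reduce the Tikhonov penalty, the ensemble must then slide along the curved set on which that observation is fitted. Its inverse covariance accumulates the Gauss--Newton matrices met along the way, as in the extended Kalman filter \cite{B96}. Normals at earlier positions have components in the present tangent space, and they enter with weight $\ep^{-2}$. This obstructs the motion, an effect which we call \emph{locking}. The filtering literature has long recognized that relinearization creates spurious information and that nonlinear pseudo-observations are delicate \cite{DG97,HMR10,JL07}. We know of no earlier quantitative result of this kind for ensemble inversion. The contributions are the following.

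\begin{itemize}
\item We prove that locking is generic, in every dimension and codimension and for every ensemble size. A collapsed ensemble that fits the data stays essentially fixed for a time $\exp(c\ep^{-\alpha})$. Under a curvature condition we obtain matching lower and upper bounds with $\alpha=2/3$ (Theorems \ref{t:lock} and \ref{t:upper}).

\item For curves and strictly convex hypersurfaces we identify the limiting motion on the clock $\ep^{2/3}\log t$, and so the constant in the exponent (Theorem \ref{t:limit}). Ensembles of fixed spread can be trapped for the still longer time $\exp(c\ep^{-2})$ (Proposition \ref{p:flat}).

\item We find how fast the variance of a curved constraint may be decreased (Theorem \ref{t:cool}). The schedule $\ep^2=(\log t)^{-p}$ succeeds for all initial ensembles exactly when $p\le3$.

\item We show that a shift of the artificial data, which needs no additional forward evaluations, imposes nonconvex constraints exactly at fixed variance (Theorem \ref{t:shift}).
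\end{itemize}

Section \ref{sec:set} formulates the flow and the geometric conditions. Section \ref{sec:lock} analyses locking, and Section \ref{sec:con} treats exact constraints. Section \ref{sec:end} lists what remains open. The appendix contains two supplementary proofs.

\section{TEKI With An Observation Of Small Variance}\label{sec:set}

In this section we write down the flow, recall the linear theory, and introduce the conditions under which it breaks down. We consider the observations
\[
y=G(u)+\eta_1,\qquad 0=u+\eta_2,\qquad 0=W(u)+\eta_3,
\]
where $y$ is finite dimensional, $W$ takes values in $\bbR^k$, and the noises have covariances $\Gamma$, $C_0$ and $\ep^2I$ with $0<\ep\le1$. This is the constrained method proposed in \cite[Section 5]{CST20}. If we omit $G$ and let $W$ be the data residual, it is ordinary TEKI at noise level $\ep$.

The initial ensemble lies in the Cameron--Martin space of $C_0$, and the flow stays in its affine hull \cite[Corollary 3.8]{CST20}. We identify this hull isometrically with $\bbR^d$, placing the origin at its point of least Cameron--Martin norm. All ensembles below affinely span $\bbR^d$, so $J\ge d+1$. Put
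\[
R(u)=\begin{bmatrix}\Gamma^{-1/2}(G(u)-y)\\u\end{bmatrix},\quad
F=\begin{bmatrix}R\\W/\ep\end{bmatrix},\quad
\cI=\tfrac12|R|^2,\quad \cI_\ep=\tfrac12|F|^2 .
\]
A bar denotes an ensemble average, and $m=\bar u$. The TEKI flow is
\begin{equation}\label{eq:flow}
\frac{du^{(j)}}{dt}=-C^{uF}F(u^{(j)}),\qquad
C^{uF}=\frac1J\sum_{i=1}^J(u^{(i)}-m)(F(u^{(i)})-\bar F)^\top .
\end{equation}
Other empirical covariances are defined in the same way. We write $C=C^{uu}$, $P=C^{-1}$ and $\rho^2=\tr C$. The symbol $|\cdot|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $|\xi|_P^2=\xi^\top P\xi$.

If $G$ and $W$ are affine, then the proof of \cite[Theorem 3.13]{CST20} gives, for every $\ep$,
\begin{equation}\label{eq:lin}
\cI_\ep(m(t))-\min\cI_\ep\le\frac{\cI_\ep(m(0))-\min\cI_\ep}{1+2t/|P(0)|}.
\end{equation}
This is the benchmark for our results. The next assumption is in force throughout.

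\begin{assumption}
The maps $G,W$ are $C^3$ on $\bbR^d$, $1\le k<d$, and $DW$ has rank $k$ at each point of $M=W^{-1}(0)$.
\end{assumption}

Let $\nabla_M\cI(x)$ be the orthogonal projection of $\nabla\cI(x)$ onto $\ker DW(x)$. A \emph{Karush--Kuhn--Tucker (KKT) point} is a zero of $\nabla_M\cI$ on $M$. It is \emph{nondegenerate} if the Hessian of $\cI|_M$ is invertible there.

\begin{defn}
The map $W$ is
\begin{itemize}
\item \emph{generic} if it is real analytic and, for some $N$, there are no distinct $x_1,\dots,x_N\in M$ with $DW(x_i)(x_j-x_i)=0$ for all $i,j$;
\item \emph{curved} if $D^2W(x)(\xi,\xi)\ne0$ for all $x\in M$ and $0\ne\xi\in T_xM$;
\item \emph{simply curved} if, on each $T_xM$, $D^2W(x)(\xi,\xi)=Q_x(\xi,\xi)\nu_x$ with $Q_x$ positive definite and $\nu_x\in\bbR^k$ a unit vector.
\end{itemize}
\end{defn}

A curved $W$ is simply curved if $M$ is a curve or a hypersurface. The first name is justified by the following fact, proved in the appendix.

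\begin{prop}\label{p:gen}
Let $W_0$ be real analytic. For Lebesgue almost every polynomial map $\pi$ of degree at most $2d^2+1$, the map $W_0+\pi$ is generic and has $0$ as a regular value.
\end{prop}

\section{Locking Of The TEKI Flow}\label{sec:lock}

Subsection \ref{ss:mom} collects a priori estimates. Subsections \ref{ss:low} and \ref{ss:up} bound the time needed to move along $M$ from below and from above. Subsection \ref{ss:lim} identifies the limiting motion, and Subsection \ref{ss:big} considers ensembles that have not collapsed.

In the theorems of this section $\ep$ is constant and sufficiently small. In the estimates of Subsection \ref{ss:mom}, and in Lemmas \ref{l:piece} and \ref{l:win}, it may be a nonincreasing $C^1$ function of $t$. The letters $L,c$ denote positive constants that may change from line to line. They may depend on the problem, on $J$, and on the bounds assumed in a statement, but not on $\ep$, $t$ or the shape of the ensemble. Functions written without an argument are evaluated at $m$.

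\subsection{A Priori Estimates}\label{ss:mom}
From \eqref{eq:flow},
\begin{equation}\label{eq:mom}
\dot m=-C^{uF}\bar F,\qquad \dot C=-2C^{uF}C^{Fu}.
\end{equation}
Since $|C^{Fu}\xi|^2\le\tr(C^{FF})|\xi|_C^2$, the matrix $C$ stays invertible. Let $A=C^{Fu}P$, the slope of the least squares affine fit to $F$ on the ensemble. One block of $A$ is the identity, so
\begin{equation}\label{eq:P}
\dot P=2A^\top A\succeq2I,\qquad \frac d{dt}\log\det P=2\|AC^{1/2}\|_F^2 .
\end{equation}
Also $\frac d{dt}\rho^2\le-2\|C\|_F^2\le-2\rho^4/d$. We recover the collapse proved in \cite{CST20}, in the form
\begin{equation}\label{eq:col}
P\succeq2tI,\qquad \rho(t)^2\le\frac d{2t},\qquad \int_t^{t'}\rho^4\le\frac d2\rho(t)^2 .
\end{equation}

Suppose the members lie in a fixed ball. Then $F(u^{(j)})=F+DF\,(u^{(j)}-m)+O(\rho^2/\ep)$. The vectors $C^{-1/2}(u^{(j)}-m)$ have mean zero and identity covariance, so
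\begin{equation}\label{eq:tay}
AC^{1/2}=DF\,C^{1/2}+\mathcal E,\qquad |\mathcal E|+|\bar F-F|\le L\rho^2/\ep .
\end{equation}
Inserting this in \eqref{eq:P} gives
\begin{equation}\label{eq:Pup}
\dot P\preceq L\ep^{-2}I+L\rho^4\ep^{-2}P .
\end{equation}
Inserting it in \eqref{eq:mom} gives
$|C^{-1/2}\dot m+C^{1/2}\nabla\cI_\ep|\le L\rho^2\ep^{-1}(|F|+\rho/\ep)$. On squaring, we obtain
\begin{equation}\label{eq:en}
\nabla\cI_\ep\cdot\dot m\le-\tfrac12\cD+L\rho^4\ep^{-2}\bigl(\cI_\ep+\rho^2\ep^{-2}\bigr),
\qquad \cD:=|\dot m|_P^2+|\nabla\cI_\ep|_C^2 .
\end{equation}
Finally, $\ep^{-2}DW^\top W=\nabla\cI_\ep-\nabla\cI$. Hence, whenever $DWDW^\top\succeq cI$ and $P\preceq Lt\ep^{-2}I$,
\begin{equation}\label{eq:pen}
\ep^{-2}|W|^2\le Lt\cD+L\ep^2|\nabla\cI|^2 .
\end{equation}

We call a solution \emph{controlled} from $t_0$ if it exists for all $t\ge t_0$ and
\[
\rho(t_0)+\sup_{t\ge t_0}\cI_\ep+\int_{t_0}^\infty(\cD+\rho^4\ep^{-2})\,dt\le L .
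\]
Such a solution stays in a fixed ball and satisfies $|W|\le L\ep$. By \eqref{eq:Pup} and Gronwall's lemma,
\begin{equation}\label{eq:Pg}
P(t)\preceq L\bigl(P(t_0)+(t-t_0)\ep(t)^{-2}I\bigr).
\end{equation}

\begin{lem}\label{l:set}
Let $\ep$ be constant. For every $E>0$ there is $c_E\in(0,1]$ such that a solution with
\begin{equation}\label{eq:set}
\cI_\ep(m(t_0))\le E,\qquad \rho(t_0)\le c_E\,\ep
\end{equation}
is controlled from $t_0$.
\end{lem}

\begin{proof}
While $\cI_\ep\le E+1$ the members lie in a fixed ball. There \eqref{eq:col} and \eqref{eq:en} give $\cI_\ep+\frac12\int_{t_0}^t\cD\le E+Lc_E^2$. Choose $Lc_E^2\le\frac12$. Then the level $E+1$ is never reached.
\end{proof}

We fix $E$, and call an ensemble satisfying \eqref{eq:set} \emph{settled}. The first condition says that the mean is bounded and fits the observation $W$ to within the noise level. By \eqref{eq:col}, the second holds for every initial ensemble once $t_0\ge L\ep^{-2}$.

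\subsection{Lower Bound On The Time Of Travel}\label{ss:low}

\begin{thm}\label{t:lock}
Let the ensemble be settled at time $t_0$. Then, for all $t\ge0$,
\[
|m(t_0+t)-m(t_0)|\le
\begin{cases}
L\ep^{\alpha}\log(2+t)&\text{if $W$ is generic},\\[2pt]
L\bigl(\ep^{2/3}\log(2+t)\bigr)^{3/4}&\text{if $W$ is curved}.
\end{cases}
\]
Here $\alpha>0$ depends only on $W$ and $E$.
\end{thm}

The proof divides time according to the growth of a determinant, a device we take from the analysis of linear bandits \cite{APS11}.

\begin{proof}
Since $P(t_0)\succeq\ep^{-2}I$, \eqref{eq:Pg} gives $P(t_0+t)\preceq L(1+t)P(t_0)$. So $[t_0,t_0+t]$ splits into $n\le L\log(2+t)$ intervals, on each of which $\log\det P$ increases by at most $1$. Apply Lemma \ref{l:piece} below to each of them and sum. In the curved case use H\"older's inequality, $\sum a_i^{1/2}\le n^{3/4}(\sum a_i^2)^{1/4}\le Ln^{3/4}$.
\end{proof}

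\begin{lem}\label{l:piece}
Consider a controlled solution, and a compact time interval on which $\log\det P$ increases by at most $1$ and $\ep\le\ep_0$, with $\ep_0$ small. Let $a^2$ be the integral of $\cD$ over the interval, and $\Delta$ the diameter of the path of $m$ over it. Then $\Delta\le L\ep_0^\alpha$ if $W$ is generic, and $\Delta\le L(\ep_0a)^{1/2}$ if $W$ is curved.
\end{lem}

\begin{proof}
Let the interval have length $\tau$. Since $P$ is increasing, $P(t)\preceq eP(t')$ for any two of its times. Put $h=|DW\,C^{1/2}|$. By \eqref{eq:P} and \eqref{eq:tay}, $\int h^2\le L\ep_0^2$. By Cauchy--Schwarz, $|m(t')-m(t)|_{P(t)}\le a\sqrt{e\tau}$. Hence
\begin{equation}\label{eq:chord}
\begin{split}
|DW(m(t))(m(t')-m(t))|&\le La\sqrt\tau\,h(t),\\
|W(m(t'))-W(m(t))|&\le\int h\,|\dot m|_P\le L\ep_0a .
\end{split}
\end{equation}

Suppose $W$ is curved, and let $x$ lie in a fixed ball with $|W(x)|\le c$. By compactness, $|DW(x)\xi|+|D^2W(x)(\xi,\xi)|\ge c|\xi|^2$ for $|\xi|\le1$. Taylor's theorem then gives
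\begin{equation}\label{eq:curv}
|\xi|^2\le L\bigl(|DW(x)\xi|+|W(x+\xi)-W(x)|\bigr)\qquad\text{for }|\xi|\le c .
\end{equation}
Choose $t$ with $\sqrt\tau\,h(t)\le L\ep_0$, and take $x=m(t)$, $\xi=m(t')-m(t)$. We find $|\xi|^2\le L\ep_0a$ as long as $|\xi|\le c$. Since $\ep_0$ is small, continuity extends this to all $t'$.

Suppose $W$ is generic and $\Delta>0$. By \eqref{eq:P}, $P\succeq(2\tau/e)I$ on the interval, so $\int\sqrt\tau\,h\,|\dot m|\le L\ep_0$. The projection of the path onto some line is a segment of length $\Delta$. Cut it into $2N$ equal parts and keep every second one. Over each part the path has length at least $\Delta/2N$, so it contains a point $x_i$ at which $\sqrt\tau\,h\le L\ep_0/\Delta$. These $N$ points are $\Delta/2N$-separated. Since $a,\Delta\le L$, \eqref{eq:chord} gives
\[
f_1:=\sum_i|W(x_i)|^2+\sum_{i,j}|DW(x_i)(x_j-x_i)|^2\le L\ep_0^2/\Delta^2 .
\]
We now use the \L ojasiewicz inequality \cite[Theorem 6.4]{BM88}: if $f_1,f_2$ are real analytic near a closed ball, and $f_2$ vanishes at each zero of $f_1$ in that ball, then $|f_2|^q\le L|f_1|$ there for some $q>0$. Genericity allows $f_2=\prod_{i<j}|x_i-x_j|^2$. It follows that $\Delta^{qN(N-1)+2}\le L\ep_0^2$.
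\end{proof}

\begin{remark}
A settled ensemble at a fixed distance from the regularized solution therefore needs time at least $\exp(c\ep^{-\alpha})$ to reach it. In the linear case \eqref{eq:lin} gives a time of order $|P(t_0)|$. By \eqref{eq:col}, the spread on arrival is at most $\exp(-c\ep^{-\alpha})$, and no reparametrization of time changes this.
\end{remark}

\subsection{Upper Bound On The Time Of Travel}\label{ss:up}
The next theorem shows that the exponent $2/3$ cannot be improved for any curved $W$.

\begin{thm}\label{t:upper}
Let the ensemble be settled at time $0$, let $t_1=\max\{|P(0)|,\ep^{-10}\}$, and let $0<\eta\le1$. Then $|\nabla_M\cI(m(t))|\le\eta$ for some $t\le t_1\exp(L\eta^{-2}\ep^{-1})$. If $W$ is curved, this happens for some $t\le t_1\exp(L\eta^{-2}\ep^{-2/3})$.
\end{thm}

Before the proof we pass to logarithmic time. By \eqref{eq:Pg}, for $t\ge t_1$ we have
\begin{equation}\label{eq:late}
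t\ge\ep^{-10},\qquad P\preceq Lt\ep^{-2}I .
\end{equation}
Put $s=\log t$ and $H=P/(2t)\succeq I$, and let a prime denote $d/ds$. For any controlled solution satisfying \eqref{eq:late}, \eqref{eq:tay} gives $|A-DF|\le Lt^{-1/2}\ep^{-2}\le L\ep^3$. Therefore
\begin{equation}\label{eq:red}
H'=DF^\top DF-H+O(\ep^2),\qquad 2Hm'=-\nabla\cI_\ep+O(\ep^2).
\end{equation}
Moreover $t\cD=2|m'|_H^2+\frac12|\nabla\cI_\ep|_{H^{-1}}^2$.

\begin{proof}[Proof of Theorem \ref{t:upper}]
Apply the next lemma with $t_a=t_1$. Choose $t_b$ so that $\theta_1$, respectively $\theta_{2/3}$, is a large constant multiple of $\eta^{-2}$.
\end{proof}

\begin{lem}\label{l:win}
Let a solution be controlled from $t_a$ and satisfy \eqref{eq:late} on $[t_a,t_b]$, with $\ep_a=\ep(t_a)$ small. Put
\[
\theta_p=\int_{t_a}^{t_b}\ep^p\frac{dt}t,\qquad
\mathsf D=\int_{t_a}^{t_b}\cD\,dt,\qquad
\gamma=\min_{[t_a,t_b]}|\nabla_M\cI| .
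\]
For $l\ge0$ let $\Delta_l$ be the diameter of the path of $m$ over $[e^lt_a,e^{l+1}t_a]\cap[t_a,t_b]$.
\begin{enumerate}
\item[(a)] If $\theta_1\ge1$, then $\gamma^2\theta_1\le L\mathsf D$.
\item[(b)] If $W$ is curved, then $\sum_l\Delta_l\le L(\theta_{2/3}+\ep_a^{1/3})^{3/4}\mathsf D^{1/4}$. If also $\theta_{2/3}\ge1$, then $\gamma^2\theta_{2/3}\le L\mathsf D$.
\end{enumerate}
\end{lem}

\begin{proof}
We work in the time $s$, with $s_a=\log t_a$. Let $\xi\in\ker DW(m(s))$ be a unit vector. At an earlier time $\sigma$ we have $|DF\xi|\le L+L|m(s)-m(\sigma)|/\ep(s)$. Solving the first equation of \eqref{eq:red} and using Minkowski's inequality, we get
\[
|\xi|_{H(s)}\le L\frac{\Lambda(s)}{\ep(s)},\qquad
\Lambda(s)=\ep(s)+e^{-(s-s_a)/2}+\sum_{0\le l\le s-s_a}e^{-(s-s_a-l)/2}\Delta_l .
\]
For a suitable such $\xi$ we have $\nabla\cI_\ep\cdot\xi=|\nabla_M\cI|$. Hence $|\nabla\cI_\ep|_{H^{-1}}\ge c\gamma\ep/\Lambda$, and
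\begin{equation}\label{eq:diss}
\gamma^2\int(\ep/\Lambda)^2ds\le L\mathsf D .
\end{equation}

(a) Since $\sum\Delta_l^2\le\int|m'|^2ds\le\mathsf D\le L$, Young's convolution inequality gives $\int\Lambda^2ds\le L(1+\theta_2)\le L\theta_1$. Combine this with \eqref{eq:diss} and $\theta_1^2\le\int(\ep/\Lambda)^2\int\Lambda^2$.

(b) Cut the interval wherever $s-s_a$ or $\log\det P$ is an integer. Let $\ep_i$ be the value of $\ep$ at the start of the $i$th piece. By \eqref{eq:col} and \eqref{eq:late}, at most $L(1+s-s_a+\log(1/\ep(s)))$ pieces start by time $s$. As $\ep$ is nonincreasing, summation by parts gives, for fixed $p>0$,
\begin{equation}\label{eq:count}
\sum_i\ep_i^p\le L\Bigl(\ep_a^p\bigl(1+\log\tfrac1{\ep_a}\bigr)+\theta_p+\int\ep^p\,d\log\tfrac1\ep\Bigr)\le L(\theta_p+\ep_a^{p/2}).
\end{equation}
By Lemma \ref{l:piece} and H\"older's inequality, $\sum\Delta_l\le L(\sum\ep_i^{2/3})^{3/4}\mathsf D^{1/4}$. This is the first claim. If $\theta_{2/3}\ge1$, it gives $\int\Lambda\,ds\le L(1+\theta_1+\sum\Delta_l)\le L\theta_{2/3}$. Combine this with \eqref{eq:diss} and H\"older's inequality $\theta_{2/3}^3\le\int(\ep/\Lambda)^2\,(\int\Lambda)^2$.
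\end{proof}

\subsection{The Limiting Motion}\label{ss:lim}
Let $W$ be simply curved. Then $Q$ is a Riemannian metric on $M$. Write $\nabla^Q\cI$ for the gradient of $\cI|_M$ in this metric, and define the continuous vector field
\[
V=-4^{-1/3}\,\nabla^Q\cI\big/|\nabla^Q\cI|_Q^{2/3},
\]
with $V=0$ at KKT points.

\begin{thm}\label{t:limit}
Let $W$ be simply curved. For each small $\ep$ take an ensemble settled at time $0$, such that $m(0)\to x_0$ and $\ep^{2/3}\log|P(0)|\to0$. Put
\[
x_\ep(\theta)=m\bigl(\exp(\theta\ep^{-2/3})\bigr).
\]
Every sequence $\ep\to0$ has a subsequence along which $x_\ep$ converges, locally uniformly on $[0,\infty)$, to a solution in $M$ of
\begin{equation}\label{eq:slow}
\frac{dx}{d\theta}=V(x),\qquad x(0)=x_0 .
\end{equation}
\end{thm}

Before proving the theorem we read off the time to solution. Away from KKT points, \eqref{eq:slow} is a time change of the $Q$-gradient flow of $\cI$, and its solution is unique. Suppose that the gradient line from $x_0$ ends at a nondegenerate local minimizer $x^\dagger\ne x_0$. The gradient decays exponentially along the gradient flow, so \eqref{eq:slow} reaches $x^\dagger$ at the finite time
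\[
\Theta=4^{1/3}\int|\nabla^Q\cI|_Q^{-1/3}\,dl_Q,
\]
where $l_Q$ is $Q$-arclength on that line. It then stays there, because $\cI$ cannot increase. Thus the whole family $x_\ep$ converges. The first time $T_{\ep,\eta}$ at which $|m-x^\dagger|\le\eta$ satisfies
\[
\lim_{\eta\to0}\ \limsup_{\ep\to0}\ \bigl|\ep^{2/3}\log T_{\ep,\eta}-\Theta\bigr|=0 .
\]
For example, take $d=2$, $W=(|u|^2-1)/2$, $G(u)=u$, $\Gamma=I$ and $y=(1,0)$. The polar angle obeys $d\phi/d\theta=-(\frac14\sin\phi)^{1/3}$. The quarter turn from $(0,1)$ has $\Theta=4^{1/3}\int_0^{\pi/2}(\sin\phi)^{-1/3}d\phi\approx3.34$.

\begin{proof}[Proof of Theorem \ref{t:limit}]
Put $\delta=\ep^{2/3}$, $s_1=\log t_1$, and $\ell=L_0\log(1/\ep)$ with $L_0$ a large constant. We write $\tO$ for a bound that holds up to a constant and a fixed power of $\ell$, uniformly in time. All quantities are regarded as functions of $s$.

\emph{Step 1: the scales.} Let $\Phi=|W|^2/(2\ep^2)$. For $s\ge s_1$, \eqref{eq:en} and \eqref{eq:pen} give
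\begin{equation}\label{eq:Phi}
(\cI+\Phi)'\le-\tfrac12t\cD+L\ep^2\le-c\Phi+L\ep^2 .
\end{equation}
Let $X_j$ be the supremum of the diameter of the path of $m$ over intervals of length $\ell$ in $[s_1+j\ell,\infty)$. Integrate \eqref{eq:Phi} against $e^{-c(s-\sigma)}$ over $\sigma\in[s-\ell,s]$, integrating the term $\cI'$ by parts. This gives $\Phi(s)\le L(X_j+\ep^2)$ for $s\ge s_1+(j+1)\ell$.

Take an interval of length $\ell$ in this last range. By \eqref{eq:Phi}, the integral of $\cD\,dt$ over it is at most $L(X_j+\ell\ep^2)$. By \eqref{eq:col} and \eqref{eq:late}, $\log\det P$ increases on it by at most $L\ell$. As in the proof of Theorem \ref{t:lock},
\[
X_{j+1}\le L(\delta\ell)^{3/4}(X_j+\delta\ell)^{1/4}.
\]
So $Y_j=1+X_j/(\delta\ell)$ satisfies $Y_{j+1}\le LY_j^{1/4}$ and $Y_0\le L/\delta$. Hence $Y_j\le L$ for $j\ge\ell$. For $s,\sigma\ge s_2:=s_1+2\ell^2$ we conclude that
\begin{equation}\label{eq:scale}
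|m(s)-m(\sigma)|\le L\delta(\ell+|s-\sigma|),\qquad W=\tO(\delta^2),\qquad \int_s^{s+1}|m'|^2=\tO(\delta).
\end{equation}

\emph{Step 2: rescaled equations.} For a function $f$ of $s$, let $\av f$ solve $\av f'=f-\av f$ with $\av f(s_2)=f(s_2)$. This is an exponentially weighted average of past values. By \eqref{eq:scale}, for every $C^2$ map $\varphi$,
\begin{equation}\label{eq:avg}
\varphi(m)-\av{\varphi(m)}=D\varphi(m)(m-\av m)+\tO(\delta^2).
\end{equation}
Write $\Xi=DW(m)^\top$ and define
\[
\hat z=\frac{m-\av m}\delta,\quad \hat v=\frac{m'}\delta,\quad
\beta=\frac{\Xi-\av\Xi}\delta,\quad \hat S=\av{\beta\beta^\top},\quad \hat r=\frac W{\delta^2}.
\]
Then $\hat z,\beta,\hat S,\hat r$ are $\tO(1)$, while $\int_s^{s+1}|\hat v|=\tO(\delta^{-1/2})$. Also $\hat z'=\hat v-\hat z$. Define $H_0$ by
\begin{equation}\label{eq:split}
H=\ep^{-2}\av\Xi\av\Xi^\top+\delta^{-1}\hat S+H_0 .
\end{equation}
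Since $\ep^2=\delta^3$, \eqref{eq:red} gives $H_0'=-H_0+DR^\top DR+O(\ep^2)$. As $|H_0(s_2)|\le L\ep^{-2}$, we have $H_0=O(1)$ for $s\ge s_2+\ell$.

Put $\mu=\ep^{-2}(2\av\Xi^\top m'+W)$. The second equation of \eqref{eq:red} becomes
\begin{equation}\label{eq:force}
2\hat S\hat v+\beta\hat r+\av\Xi\mu=-\nabla\cI+O(\delta|\hat v|+\ep^2).
\end{equation}
The matrix $\av\Xi$ has a bounded left inverse, so $\mu=\tO(1+|\hat v|)$. The definition of $\mu$ and $W'=\Xi^\top m'$ give
\begin{equation}\label{eq:normal}
\av\Xi^\top\hat v=\tfrac12(\delta^2\mu-\delta\hat r),\qquad
\hat r'=\beta^\top\hat v-\tfrac12\hat r+\tfrac12\delta\mu .
\end{equation}

\emph{Step 3: a pointwise inequality.} Let $\xi=\Xi(\Xi^\top\Xi)^{-1}W=\tO(\delta^2)$. Using \eqref{eq:split}, both $\xi\cdot\nabla\cI_\ep$ and $|\xi|_H^2$ equal $\delta|\hat r|^2+\tO(\delta^2)$. Moreover $|\nabla\cI_\ep|^2_{H^{-1}}\ge2\xi\cdot\nabla\cI_\ep-|\xi|_H^2$. So \eqref{eq:red} yields
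\[
\cI_\ep'\le-\tfrac12(1-\ep)|\nabla\cI_\ep|_{H^{-1}}^2+L\ep^3\le-\tfrac12\delta|\hat r|^2+\tO(\delta^2).
\]
Thus $U=(\cI_\ep-\av\cI)/\delta$ satisfies $U'\le-U+\tO(\delta)$. By \eqref{eq:avg}, for $s\ge s_2+2\ell$,
\begin{equation}\label{eq:U}
\tfrac12|\hat r|^2+\nabla\cI\cdot\hat z=U+\tO(\delta)\le\tO(\delta).
\end{equation}

\emph{Step 4: freezing the coefficients.} Let $\tau=\delta^{-1/4}$, let $s_0\ge s_3:=s_2+2\ell+\tau$, and let $x\in M$ be nearest to $m(s_0)$. On $[s_0-\tau,s_0+\tau]$ we have $m-x=\tO(\delta^{3/4})$. Let the columns of $B$ be a $Q_x$-orthonormal basis of $T_xM$, and let $B^+$ be the pseudoinverse. Put
\[
z=B^+\hat z,\quad v=B^+\hat v,\quad S=B^\top\hat SB\succeq0,\quad r=\nu_x\cdot\hat r,\quad g=-B^\top\nabla\cI(x).
\]
Applying \eqref{eq:avg} to $W$ and to $DW$ shows that each of
\[
\hat z-Bz,\qquad B^\top\beta-z\nu_x^\top,\qquad B^\top\av\Xi
\]
is $\tO(\delta^{3/4})$. By \eqref{eq:normal}, $\hat v-Bv=\tO(\delta^{3/4})(1+|\hat v|)$. Multiply \eqref{eq:force} by $B^\top$ and the equation for $\hat r$ by $\nu_x^\top$. We obtain
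\begin{equation}\label{eq:model}
z'=v-z,\qquad S'=zz^\top-S,\qquad r'=z\cdot v-\tfrac12r,\qquad 2Sv+rz=g,
\end{equation}
up to errors $\tO(\delta^{3/4})(1+|\hat v|)$. These errors have $L^1$ norm $\tO(\delta^{1/4})$ on each unit interval.

\emph{Step 5: averaging.} We use Lemma \ref{l:lyap} below and its notation. Its proof multiplies the equations \eqref{eq:model} only by polynomials in $z,S,r,z_*$, and never by $v$. So its identities also hold up to errors of $L^1$ norm $\tO(\delta^{1/4})$ on unit intervals.

Put $\omega=\delta^{1/5}$. The equation for $q$, solved from $s_0-\tau$, and \eqref{eq:U} give
\[
q\ge-\omega,\qquad r^2\le2g\cdot z+\omega^2\qquad\text{on }[s_0,s_0+\tau].
\]
If $\chi<\omega$, these imply $2r\ge|z|^2-3\omega$ and $r^2\le8\omega^{3/2}|z|+\omega^2$. Hence $|z|^2\le L\omega$ and $n\le L\omega$.

If $\chi\ge\omega$, we use $2g\cdot z=4\chi(|z|^2+\chi-n)$ and $|z|^2=2r-3q$ to get
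\[
4\chi(n+3q)=8\chi r+4\chi^2-2g\cdot z\le20\chi^2-(r-4\chi)^2+\omega^2 .
\]
So $n+3q\le5\chi+\omega$, and $n\le5\chi+4\omega$. It follows that
\[
2\chi-\tfrac32Z-\tfrac9{16}n\ \ge\ \chi-\tfrac1{16}n-\tfrac12\omega\ \ge\ \tfrac18n-2\omega .
\]
Therefore $\mathcal L'\le-n^2/8+2\omega n$ up to the errors above, and $\mathcal L=\tO(1)$.

In both cases $\tau^{-1}\int_{s_0}^{s_0+\tau}|z-z_*|^4\to0$, uniformly in $s_0$. Now $\av m'=\delta\hat z$, $m-\av m=\tO(\delta)$ and $Bz_*=V(x)$. Hence
\[
m(s_0+\tau)-m(s_0)=\delta\tau\bigl(V(x)+o(1)\bigr).
\]
For $\theta\ge\delta s_3$, then, $x_\ep$ obeys Euler's scheme for \eqref{eq:slow} with step $\delta^{3/4}$ and uniformly vanishing error in the velocity. Its oscillation within a step tends to zero by \eqref{eq:scale}. Since $\delta s_3\to0$, Theorem \ref{t:lock} shows that $x_\ep\to x_0$ uniformly on $[0,\delta s_3]$. The field $V$ is bounded and uniformly continuous on bounded parts of $M$. The Arzel\`a--Ascoli theorem now gives convergent subsequences, whose limits satisfy the integral form of \eqref{eq:slow}.
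\end{proof}

\begin{lem}\label{l:lyap}
Let $(z,v,S,r)$ solve \eqref{eq:model}, with $S$ symmetric and $g$ constant. Define $z_*$ by $g=4|z_*|^2z_*$, and put
\begin{gather*}
\chi=|z_*|^2,\qquad \zeta=z-z_*,\qquad n=|\zeta|^2,\qquad S_0=S-z_*z_*^\top,\\
q=\tfrac13(2r-|z|^2),\qquad Y=|z|^2-\chi,\qquad Z=q-\chi .
\end{gather*}
Then $q'=\frac12(|z|^2-q)$, and $\mathcal L=\zeta^\top S\zeta+\frac12\|S_0\|_F^2+\frac94Z^2$ satisfies
\[
\mathcal L'=-2\zeta^\top S\zeta-\|S_0\|_F^2-\tfrac14\bigl(Y-3Z-\tfrac32n\bigr)^2-n\bigl(2\chi-\tfrac32Z-\tfrac9{16}n\bigr).
\]
\end{lem}

\begin{proof}
The terms $z\cdot v$ cancel in $q'$, which leaves $q'=(2|z|^2-r)/3=(|z|^2-q)/2$. In particular $(Z^2)'=Z(Y-Z)$. Write $K=z^\top Sz-z_*^\top Sz_*$, so that $2z^\top S\zeta=K+\zeta^\top S\zeta$. Then
\begin{align*}
(\zeta^\top S\zeta)'&=-2\zeta^\top S\zeta-K+(z\cdot\zeta)^2+(g-rz)\cdot\zeta,\\
(\tfrac12\|S_0\|_F^2)'&=-\|S_0\|_F^2+K+\chi^2-(z\cdot z_*)^2 .
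\end{align*}
Substitute $z\cdot\zeta=(Y+n)/2$, $z_*\cdot\zeta=(Y-n)/2$ and $r=2\chi+(Y+3Z)/2$. The terms not involving $S$ add up to $Yn-2\chi n-\frac14(Y+3Z)(Y+n)$. Add $\frac94Z(Y-Z)$ and complete the square.
\end{proof}

\subsection{Ensembles That Have Not Collapsed}\label{ss:big}
One might hope that an ensemble of spread much larger than $\ep$ reaches the minimizer before it settles. We do not describe this transient in general, but we give two obstructions. The first shows that such an ensemble cannot travel far while it keeps fitting the data.

\begin{prop}\label{p:big}
Let $W$ be curved and $\ep(t)$ nonincreasing. Suppose that $|\bar F|\le E$ on $[0,t]$, and that $\rho(0)$ and $\ep(0)$ are each below a small constant. Then
\[
|m(t)-m(0)|\le L\rho(0)^{1/2}+L\sum_{i\ge0,\ 2^i\le t}\ep(2^i)^{1/4}.
\]
\end{prop}

\begin{proof}
The bound on $\bar F$ keeps the members in a fixed ball. By \eqref{eq:mom}, $\int_\tau^{t}\|P(\tau)^{1/2}C^{uF}\|_F^2\le d/2$. Hence
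\[
|m(t')-m(\tau)|_{P(\tau)}\le L\sqrt{t'-\tau}\qquad(\tau\le t'\le t).
\]
In particular $m$ moves at most $L\rho(0)$ up to time $2$.

Let $2^{i+1}\le t$, and write $\ep_i=\ep(2^i)$, $\rho_i=\rho(2^i)$. Since $\frac d{dt}\rho^2\le-2\ep^{-2}|C^{uW}|^2$ and $\rho_i^2\le L2^{-i}$, there is $\tau\in[2^i,2^{i+1}]$ at which $|C^{uW}|\le L\ep_i2^{-i}$. At that time put $X=DW\,C^{1/2}$. By \eqref{eq:tay}, $XX^\top=C^{Wu}DW^\top+O(\rho_i^2|X|)$, so $|X|\le L(\ep_i^{1/2}2^{-i/2}+\rho_i^2)$.

For $\tau\le t'\le\min\{2^{i+2},t\}$ we also have $|W(m(t'))|\le L(\ep_i+\rho_i^2)$. By \eqref{eq:curv} and continuity,
\[
|m(t')-m(\tau)|^2\le L\bigl(\ep_i^{1/2}+2^{i/2}\rho_i^2\bigr).
\]
Take square roots and sum, using $\sum_i2^{i/4}\min\{\rho(0),2^{-i/2}\}\le L\rho(0)^{1/2}$.
\end{proof}

The second obstruction concerns affinely independent ensembles, which are the usual ones in function space. Such an ensemble can become exponentially thin in one direction, and is then confined to a hyperplane. The proof is in the appendix.

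\begin{prop}\label{p:flat}
Let $k=1$ and $J=d+1$, let $W$ be curved, and let $G$ and $W$ be bounded. Let $x\in M$, and let $\mathcal K$ be a compact set disjoint from $x+T_xM$. There are $c>0$ and a nonempty open set of initial ensembles, both independent of $\ep$, for which $m(t)\notin\mathcal K$ whenever $\ep$ is a small constant and $t\le\exp(c\ep^{-2})$.
\end{prop}

\section{Imposing Nonconvex Constraints Exactly}\label{sec:con}

We now ask that $W(m(t))\to0$ along a single solution, started from an arbitrary ensemble. In Subsection \ref{ss:cool} the variance decreases in time. In Subsection \ref{ss:shift} it is fixed and the artificial data move. To treat all initial ensembles we need global bounds.

\begin{assumption}\label{a:U}
The first and second derivatives of $G$ and $W$ are bounded, and $DWDW^\top\succeq cI$ on $\bbR^d$.
\end{assumption}

Under this assumption $|\nabla\cI|^2\le L\cI$. Once $\rho\le1$, the estimates \eqref{eq:tay}--\eqref{eq:pen} hold wherever the ensemble lies. Also $|\dot m|\le L\rho^2\ep^{-1}|\bar F|$, which grows at most linearly in $m$, so solutions are global.

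\subsection{Decreasing The Variance}\label{ss:cool}
The following criterion has the form of Hajek's condition for simulated annealing \cite{H88}, although the flow is deterministic and the obstacle is not an energy barrier.

\begin{thm}\label{t:cool}
Let Assumption \ref{a:U} hold. Let $\ep(t)$ be $C^1$ and nonincreasing, with $\ep\to0$ and $t\dot\ep/\ep\to0$. Then every solution of \eqref{eq:flow} is bounded and satisfies $W(m(t))=O(\ep(t))$. Moreover:
\begin{enumerate}
\item[(a)] If $\int^\infty\ep\,dt/t=\infty$, then some limit point of $m(t)$ is a KKT point.
\item[(b)] If $W$ is curved and $\int^\infty\ep^{2/3}dt/t=\infty$, then every limit point of $m(t)$ is a KKT point.
\item[(c)] If $W$ is curved and $\int^\infty\ep^{2/3}dt/t<\infty$, then for each $x_0\in M$ and $\eta>0$ there is a nonempty open set of initial ensembles for which $m(t)$ converges to a point within $\eta$ of $x_0$.
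\end{enumerate}
\end{thm}

Thus, unless every point of $M$ is a KKT point, the integral condition in (b) is necessary and sufficient for its conclusion to hold for all initial ensembles.

\begin{proof}
For large $t$ we have $\ep\ge t^{-1/10}$, so $\int_0^\infty\rho^4\ep^{-2}<\infty$ by \eqref{eq:col}. Then \eqref{eq:Pup} gives \eqref{eq:late} for large $t$. The time dependence of $\ep$ adds the term $|\dot\ep/\ep|\,\ep^{-2}|W|^2$ to the derivative of $\cI_\ep$. We bound it by \eqref{eq:pen} and use $t\dot\ep/\ep\to0$. With \eqref{eq:en} this gives, for large $t$,
\begin{equation}\label{eq:cool}
\frac d{dt}\cI_\ep\le-\tfrac14\cD+L\bigl(t^{-2}\ep^{-2}+\ep|\dot\ep|\bigr)(1+\cI_\ep).
\end{equation}
The coefficient is integrable, so the solution is controlled from some time on. This proves the first assertion.

(a) Let $t_b\to\infty$ in Lemma \ref{l:win}(a). We get $\inf_{t\ge t_a}|\nabla_M\cI|=0$ for every large $t_a$.

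(b) For large $t_a$ choose $t_b$ with $\theta_{2/3}=1$. As $t_a\to\infty$ we have $\mathsf D\to0$. By Lemma \ref{l:win}(b), both $\gamma$ and the diameter of the path over $[t_a,t_b]$ tend to zero. Hence $\nabla_M\cI(m(t_a))\to0$.

(c) Let $t_0$ be large and $\ep_0=\ep(t_0)$. Consider the initial ensembles with
\[
|m(0)-x_0|<\ep_0,\qquad \frac{\ep_0^2}{2t_0}I\prec C(0)\prec\frac{\ep_0^2}{t_0}I .
\]
The constants that follow do not depend on $t_0$. For $t\le t_0$,
\[
|\dot m|\le L\rho^2\ep_0^{-1}|\bar F|\le Lt_0^{-1}(\ep_0+|m-x_0|).
\]
So $|m(t_0)-x_0|\le L\ep_0$ and $\cI_{\ep_0}(m(t_0))\le L$. Also $\int_0^\infty\rho^4\ep^{-2}\le L$ and $|P(0)|\le2t_0\ep_0^{-2}$, so \eqref{eq:Pup} gives \eqref{eq:late} for $t\ge t_0$. By \eqref{eq:cool} the solution is controlled from $t_0$. Lemma \ref{l:win}(b), with $t_a=t_0$ and $t_b\to\infty$, now gives
\[
\sum_{l\ge0}\Delta_l\le L\Bigl(\int_{t_0}^\infty\ep^{2/3}\frac{dt}t+\ep_0^{1/3}\Bigr)^{3/4}.
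\]
Hence $m(t)$ converges, and its limit is within $\eta$ of $x_0$ when $t_0$ is large.
\end{proof}

\subsection{Shifting The Artificial Data}\label{ss:shift}
The classical alternative to a large penalty is the method of multipliers \cite{H69,P69}. In Powell's form it moves the target of the constraint. We keep $\ep$ fixed and run \eqref{eq:flow} with
\begin{equation}\label{eq:shift}
F=\begin{bmatrix}R\\(W+b)/\ep\end{bmatrix},\qquad
\dot b=\frac{\kappa}{1+t}\,\bar W,\qquad b(0)=0 .
\end{equation}
The factor $1/(1+t)$ puts $b$ on the logarithmic clock of the ensemble. The proof, but not the method, uses the least squares multiplier
\[
\lambda(x)=-\bigl(DW(x)DW(x)^\top\bigr)^{-1}DW(x)\nabla\cI(x),
\]
in a Lyapunov function modelled on Fletcher's penalty function \cite{F70}. Under Assumption \ref{a:U}, $\lambda$ is globally Lipschitz if, for instance, $D^2G$ and $D^2W$ are $O(1/|u|)$ at infinity.

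\begin{thm}\label{t:shift}
Let Assumption \ref{a:U} hold and let $\lambda$ be globally Lipschitz. There is $c_0>0$ such that the following holds whenever $0<\kappa\le c_0$ and $\ep^2\le c_0\kappa$. For every initial ensemble the solution of \eqref{eq:flow}, \eqref{eq:shift} is global and bounded, and every limit point of $m(t)$ is a KKT point. If one limit point $x^\dagger$ is nondegenerate, then $u^{(j)}(t)-x^\dagger=O(t^{-p})$ for some $p>0$ and all $j$.
\end{thm}

\begin{proof}
The shift is common to all members, so \eqref{eq:mom}--\eqref{eq:en} hold with $\cI_\ep=\frac12|F|^2$ for the new $F$. The equations for $(m,b)$ have linear growth, so the solution is global. Put $w=b-\ep^2\lambda(m)$ and
\begin{align*}
\Psi(m,b)&=\cI+\ep^{-2}\bigl(b\cdot W+\tfrac12|W|^2+|w|^2\bigr)\\
&=\cI+\lambda\cdot W+\tfrac12\ep^{-2}\bigl(|W+w|^2+|w|^2\bigr).
\end{align*}
Since $|\lambda|^2\le L\cI$ and $\ep$ is small, $\Psi\ge c\bigl(\cI+\ep^{-2}|W|^2+\ep^{-2}|w|^2\bigr)$. In particular $\Psi\ge c|F|^2$.

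The decomposition $\nabla\cI_\ep=\nabla_M\cI+\ep^{-2}DW^\top(W+w)$ is orthogonal. Apply \eqref{eq:Pup} from a time after which $\int\rho^4\ep^{-2}\le1$. It shows that $P\preceq Lt\ep^{-2}I$ for large $t$, with $L$ independent of $\ep$, $\kappa$ and the initial ensemble. In the time $s=\log t$, therefore,
\[
\tfrac12t\cD\ge|m'|^2+c_1\ep^2|\nabla_M\cI|^2+c_1\ep^{-2}|W+w|^2,
\]
where $c_1>0$ has the same independence. Also $b'=\kappa W+O(t^{-1})(1+|W|)$. By \eqref{eq:en},
\[
\Psi'\le-\tfrac12t\cD+\kappa\ep^{-2}(W+2w)\cdot W-2w\cdot D\lambda\,m'+L_\ep e^{-s}(1+\Psi),
\]
where $L_\ep$ may depend on $\ep$. Now $(W+2w)\cdot W=|W+w|^2-|w|^2$, and $2|w\cdot D\lambda\,m'|\le\frac12|m'|^2+L_1|w|^2$. Take $\kappa\le c_1/2$ and $\ep^2\le\kappa/(2L_1)$. From here on constants may depend on $\ep$, $\kappa$ and the solution. We obtain
\[
\Psi'\le-\tfrac12|m'|^2-c|\mathcal R|^2+Le^{-s}(1+\Psi),\qquad
\mathcal R(m,b):=(\nabla_M\cI,W,w).
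\]
So $\Psi$ is bounded and converges to some $\Psi_\infty$, the pair $(m,b)$ is bounded, and $\int^\infty|\mathcal R|^2ds<\infty$. Since $2Hm'=-A^\top\bar F$ with $H\succeq I$ and $A=DF+o(1)$, the derivatives $m',b'$ are bounded. Hence $\mathcal R\to0$, which proves the claim about limit points.

If $x^\dagger$ is nondegenerate, then $D\mathcal R$ is injective at $(x^\dagger,\ep^2\lambda(x^\dagger))$. This point is therefore an isolated zero of $\mathcal R$, and nearby the distance to it is at most $L|\mathcal R|$. The limit set is connected, so $(m,b)$ converges to it. It is a critical point of the $C^2$ function $\Psi$, so $|\Psi-\Psi_\infty|\le L|\mathcal R|^2$ for large $s$.

For $L_2$ large, $\widetilde\Psi=\Psi-\Psi_\infty+L_2e^{-s}$ satisfies $\widetilde\Psi'\le-\frac12|m'|^2-c|\mathcal R|^2-e^{-s}$. It decreases to zero and obeys $\widetilde\Psi'\le-c\widetilde\Psi$. Thus $\int_s^\infty|m'|^2\le2\widetilde\Psi\le Le^{-cs}$. Summing over unit intervals gives $|m-x^\dagger|\le Le^{-cs/2}$, and \eqref{eq:col} completes the proof.
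\end{proof}

\section{Conclusions}\label{sec:end}

The linear theory of TEKI does not predict its cost on nonlinear problems with accurate data. After collapse, curvature prevents the Tikhonov penalty from acting for a time that is exponential in a power of the inverse noise level. The same effect governs constraints imposed as artificial observations. A slowly varying variance must obey a sharp logarithmic threshold, whereas a shift of the artificial data avoids the small variance altogether. Several questions remain.

\begin{itemize}
\item All results concern the deterministic flow in continuous time, and the constants depend on $d$ and $J$. Perturbed observations, covariance inflation and large discrete steps are not covered.

\item For generic $W$ that are not curved we have only bounded the exponent between some $\alpha>0$ and $1$. For curved $W$ that are not simply curved we know the exponent but not the limiting motion.

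\item Subsection \ref{ss:big} does not exclude that some ensembles of fixed spread approach the minimizer before they settle. Likewise, schedules that are not slowly varying are covered only by the conditional Proposition \ref{p:big}.

\item The method \eqref{eq:shift} has not been tested numerically here. Adaptive choices of $\kappa$ and $\ep$ would be needed in practice.
\end{itemize}

\section{Appendix}

\subsection{Proof Of Proposition \ref{p:gen}}
Let $N=d^2+1$, and let $\mathcal P$ be the space of polynomial maps of degree at most $2N-1$. Suppose $x_1,\dots,x_N$ violate the definition of genericity for $W=W_0+\pi$. Their affine hull $\Pi$ has some dimension $l\ge1$, and $W|_\Pi$ vanishes with its first derivative at each $x_i$.

The $l$-planes with $N$ distinct marked points form a manifold of dimension $(l+1)(d-l)+Nl$. For each of them the vanishing imposes $Nk(l+1)$ affine conditions on $\pi$. These are independent, because affine multiples of $\prod_{j\ne i}|x-x_j|^2$ realize any $1$-jet at $x_i$ and have zero $1$-jet at the other points. So the set of all such $(\pi,\Pi,x_1,\dots,x_N)$ is a manifold of dimension
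\[
\dim\mathcal P+(l+1)(d-l)-N\bigl(k(l+1)-l\bigr)\le\dim\mathcal P+d^2-N<\dim\mathcal P .
\]
Its projection to $\mathcal P$ has measure zero. Sard's theorem, applied to the constant term of $\pi$, gives the claim about the regular value. \qed

\subsection{Proof Of Proposition \ref{p:flat}}
Changing the sign of $W$ does not change the flow, so assume $D^2W(x)=Q_x$ on $T_xM$. Write $\mathfrak u$ for the ensemble and $a=C^{uW}\in\bbR^d$. On bounded sets, \eqref{eq:flow} gives
\[
\dot u^{(j)}=-\ep^{-2}W(u^{(j)})\,a+O(1),\qquad
\dot a=-\ep^{-2}\mathcal M(\mathfrak u)\,a+O(1),
\]
where
\[
\mathcal M=C^{WW}I+\frac1J\sum_jW(u^{(j)})\,(u^{(j)}-m)\,\nabla W(u^{(j)})^\top .
\]

We first construct a reference configuration $\mathfrak u_*$ in the tangent hyperplane. Let $\xi_1,\dots,\xi_d$ be the vertices of a regular simplex inscribed in the $Q_x$-unit sphere of $T_xM$, and let $\xi_{d+1}=0$. Then $\sum\xi_j=0$, and $J^{-1}\sum\xi_jQ_x(\xi_j,\zeta)=c_2\zeta$ for all $\zeta\in T_xM$, with $c_2>0$. Take $u^{(j)}=x+h(\xi_j+\zeta)$. Then $a\in T_xM$, and as $h\to0$ the map $\zeta\mapsto h^{-3}a$ converges locally in $C^1$ to $c_2\zeta$. So $a=0$ for some $\zeta(h)\to0$.

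For this choice $C^{WW}>0$. The second term of $\mathcal M$ has range in $T_xM$, and acts there as $h^4(\frac12c_2I+o(1))$. Fix a small $h$ and call the configuration $\mathfrak u_*$. All eigenvalues of $\mathcal M(\mathfrak u_*)$ have positive real part. The kernel of $C(\mathfrak u_*)$ is the normal line at $x$.

A quadratic Lyapunov function for $-\mathcal M(\mathfrak u_*)$ remains one on a small neighbourhood $\mathcal N$ of $\mathfrak u_*$. We may assume $C^{WW}\ge c$ there. While $\mathfrak u\in\mathcal N$,
\[
|a(t)|\le L|a(0)|e^{-ct/\ep^2}+L\ep^2,\qquad\text{so}\qquad
|\mathfrak u(t)-\mathfrak u(0)|\le L|a(0)|+Lt .
\]
Hence all affinely independent ensembles close enough to $\mathfrak u_*$ stay in $\mathcal N$ until a time $t_*>0$ independent of $\ep$. They form the required open set.

Since $J=d+1$, the affine fit to $F$ is exact, and $\|AC^{1/2}\|_F^2=\tr C^{FF}\ge c\ep^{-2}$ on $[0,t_*]$. By \eqref{eq:P} there is a unit vector $\nu$ with $|\nu|_{C(t_*)}\le Le^{-c/\ep^2}$. If $\mathcal N$ and $\ep$ are small, then $\nu$ is close to the normal line at $x$, and $m$ is close to $x+T_xM$ on $[0,t_*]$. So $m\notin\mathcal K$ on that interval, and $|\nu\cdot(u-m(t_*))|\ge c$ for all $u\in\mathcal K$.

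The prior contributes $-Cm$ to $\dot m$, and $G,W$ are bounded. Thus $\frac d{dt}|m|\le L\ep^{-2}$, the solution is global, $|\bar F|\le L\ep^{-2}(1+t)$ and $\tr C^{FF}\le L\ep^{-2}$. Since $C$ decreases, for $t\ge t_*$ we have
\[
|\nu\cdot\dot m|\le|\nu|_C\,(\tr C^{FF})^{1/2}\,|\bar F|\le L\ep^{-3}(1+t)\,e^{-c/\ep^2}.
\]
The integral of the right-hand side up to time $\exp(c\ep^{-2}/3)$ tends to zero with $\ep$. The mean therefore does not reach $\mathcal K$ by that time. \qed

\end{document}
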